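# Conditional Slicing: an Information-theoretic Limit on Improving Mean Square Error Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi et al. interpreted mean square error (MSE) minimization as learning the conditional differential entropy. They proposed a mutual information loss in its place, and bounded the generalization loss from below by Fano's inequality. We determine, up to universal constants, how much room for improvement these results leave when the input $X\in\mathbb R^d$ and the label $Y\in\mathbb R^n$ are jointly log-concave. If $M$ is the error covariance of the best predictor of $Y$ from $X$, we prove that
$$0\le \tfrac12\log\det(2\pi eM)-h(Y|X)\le Cn,$$
where $C$ depends on neither $n$ nor $d$. When $X$ and $Y$ are independent, this is the slicing theorem of Klartag and Lehec. The general case requires new control of the random matrix $\operatorname{cov}(Y|X)$. As consequences, no conditional density model beats a Gaussian with constant covariance by more than $C$ nats per output, and Fano's bound is tight up to a universal factor after a volume-preserving change of label coordinates. An example shows that the best $C$ is strictly larger than in the unconditional problem.

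## 1 Introduction

A regression system predicts a label $Y\in\mathbb R^n$ from an input $X\in\mathbb R^d$. Its quality can be measured by the squared error of a point prediction, or by the cross entropy of a predicted density. The best possible values are described, respectively, by
$$M:=\mathbb E\,\Sigma(X),\quad\text{where }\Sigma(x):=\operatorname{cov}(Y|X=x),$$
and by the conditional differential entropy $h(Y|X)$. This paper asks how far apart the two descriptions can be.

### 1.1 Entropy Bounds for Regression

The mutual information learned regressor of Yi et al. [1] connects these quantities in two places. First, the MSE is the cross entropy of a Gaussian model, so minimizing it produces an upper bound on $h(Y|X)$. Second, Fano's inequality for continuous variables [2] turns $h(Y|X)$ into a lower bound on the generalization loss. Both statements are forms of
$$\Delta(Y|X):=\tfrac12\log\det(2\pi eM)-h(Y|X)\ \ge\ 0. \tag{1}$$

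The gap $\Delta(Y|X)$ is exactly what a richer density model can gain over MSE regression. It also measures the slack in Fano's bound. It vanishes for the Gaussian data models of [1], and it is unbounded for general data.

### 1.2 Conditional Slicing

We study (1) for data with a jointly log-concave density. This class contains the uniform distributions on convex bodies, and every model $X=AY+\text{noise}$ with independent log-concave label and noise. The regression function may be nonlinear, and both the size and the orientation of $\Sigma(x)$ may vary with $x$.

Without an input, the bound $\Delta\le Cn$ is the solution of Bourgain's slicing problem [3, 4]. That theorem can be applied to regression in two direct ways, and neither gives $\Delta(Y|X)\le Cn$.

- Applied to $(X,Y)$, it gives $\Delta(Y|X)\le C(n+d)$. This is uninformative when the input is much larger than the label.
- Applied to each conditional distribution, it compares $h(Y|X)$ with $\mathbb E\log\det\Sigma(X)$. We need $\log\det\mathbb E\,\Sigma(X)$, and Jensen's inequality points the wrong way.

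The obstacle is that $\Sigma(X)$ might have a few very large eigenvalues whose eigenvectors move with $X$. These would dominate the MSE while contributing almost no entropy. We show that joint log-concavity excludes this.

### 1.3 Related Works

The closest line of work concerns reverse maximum entropy inequalities. Bobkov and Madiman [3] showed that the unconditional bound $\Delta\le Cn$ is equivalent to the slicing conjecture. Klartag and Lehec [4] proved it using a bound of Guan [5]. The optimal unconditional constant is $\frac12\log(2\pi/e)$, by Melbourne, Nayar and Roberto [6] for $n=1$ and by a recent preprint [7] for all $n$. These results concern a single log-concave vector. The residual $Y-\mathbb E[Y|X]$ need not be log-concave, and we know of no earlier conditional version that is free of both dimensions. Among these results, our proof uses only [4].

A second line of work studies posterior covariances under Gaussian observations, which is Eldan's stochastic localization [8]. Guan's bound states that $\mathbb E\operatorname{Tr}\Sigma(X)^2\le Cn$ when $Y$ is isotropic and log-concave and $X$ is $Y$ plus Gaussian noise. Our Theorem 3.4 has a weaker tail, but it holds for every jointly log-concave input and is normalized by $M$. Bayesian estimation has also been used as a proof tool for log-concave measures by Li and Zadik [9].

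We borrow three further ideas. Lemma 3.1 is a functional variant of the classical arguments with covariograms and Berwald's inequality [10]. The exponential functional behind Lemma 3.2 is modeled on Vitale's Gaussian representation of the Wills functional [11]. The last step of the proof passes to a subspace of proportional dimension with the help of an ellipsoid, in the spirit of the use of Milman's $M$-ellipsoids in [4].

Our main contribution is the conditional slicing theorem, stated in Section 2 with its consequence for the mutual information loss. Section 3 presents the spectral estimate behind it. Section 4 treats the generalization bound and gives two examples. The proofs are collected in Appendix A.

## 2 MSE Minimization Learns the Conditional Differential Entropy

We call $(X,Y)$ a *log-concave pair* if it has a log-concave density on $\mathbb R^d\times\mathbb R^n$. For such a pair, $h(Y|X)$ is finite and $M$ is positive definite. Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants, which may change between occurrences.

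**Theorem 2.1** (Slicing; [4], equations (3) and (6)). *There is a universal $c_0\ge0$ such that every random vector $V\in\mathbb R^k$ with a log-concave density satisfies*
$$h(V)\ge\tfrac12\log\det\operatorname{cov}(V)-c_0k.$$

**Theorem 2.2** (Conditional Slicing). *There is a universal constant $C_*$ such that, for all $d,n\ge1$ and every log-concave pair,*
$$h(Y|X)\ \ge\ \tfrac12\log\det(2\pi eM)-C_*n .$$

Theorem 2.2 says that the residual covariance of the MSE-optimal predictor determines the conditional entropy per output up to a constant, however many input features there are.

It also has a geometric reading. Let $(X,Y)$ be uniform on a convex body of any dimension, and consider the $n$-dimensional sections $\{X=x\}$. The geometric mean of their volumes agrees, up to a factor $C^n$, with the square root of the determinant of their *averaged* covariance.

The population loss of [1] is
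$$\mathcal L(q_{Y|X},q_Y):=\mathbb E\log\frac1{q_{Y|X}(Y|X)}+\lambda_{ent}\,\mathbb E\log\frac1{q_Y(Y)},\qquad\lambda_{ent}\ge0.$$
Let $\mathcal L_{\rm MSE}$ be its value at the Gaussian models $q_{Y|X}=\mathcal N(\mathbb E[Y|X],M)$ and $q_Y=\mathcal N(\mathbb EY,\operatorname{cov}(Y))$.

**Corollary 1** (Lower Bound for the Mutual Information Learning Loss). *For every log-concave pair and all densities $q_{Y|X},q_Y$,*
$$\mathcal L(q_{Y|X},q_Y)\ge\mathcal L_{\rm MSE}-C_*(1+\lambda_{ent})n.$$
*Moreover,*
$$\Big|I(X;Y)-\tfrac12\log\frac{\det\operatorname{cov}(Y)}{\det M}\Big|\le C_*n .$$

The first bound holds for every architecture. In particular, it limits the total gain from input-dependent covariances and non-Gaussian output densities.

## 3 Spectrum of the Conditional Covariance

The gap (1) is unchanged by invertible linear maps of $Y$, so we may normalize $M=I_n$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and set
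$$Z:=Y-Y'.$$
Given $X=x$, the vector $Z$ is even and log-concave, with covariance $2\Sigma(x)$. Its unconditional law need not be log-concave, but it is controlled by a single convex function.

**Lemma 3.1** (Convex Potential for the Label Difference). *For a log-concave pair with $Y\in\mathbb R^k$, there is an even convex $N:\mathbb R^k\to[0,\infty]$ with $N(0)=0$ such that*
$$\mathbb E\,e^{N(Z)}\le3^k,\qquad 0<\int e^{-N}\le16^k e^{h(Y|X)}.$$
*If $Y=Y_0+G$, with $G$ standard Gaussian and independent of $(X,Y_0)$, then also $N(z)\le|z|^2/32$.*

The next two lemmas bound, from opposite sides, the information needed to describe $Z$ along the large eigendirections of $\Sigma(X)$. With $G$ an independent standard Gaussian vector, write
$$\operatorname{mmse}(s):=\mathbb E\big|Y-\mathbb E[Y|X,\sqrt s\,Y+G]\big|^2 .$$

**Lemma 3.2** (A Short Description Exists). *Consider a log-concave pair with $M=I_n$. Let $\tau>0$, $0<\epsilon\le1$ and $t=\epsilon^2\tau$, and suppose that*
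$$\operatorname{mmse}(t)-\operatorname{mmse}(t+\tau)\le\epsilon^2n. \tag{2}$$
*Then there is a random vector $\Theta$, jointly distributed with $(X,Z)$, such that $I(Z;\Theta)\le9\epsilon\tau n$ and*
$$\mathbb E\big|P(Z-\mathbb E[Z|\Theta])\big|^2\le288\,\epsilon n+\frac2t\,\mathbb E\operatorname{Tr}P$$
*for every orthogonal projection $P=P(X)$ depending measurably on $X$.*

The decoder $\mathbb E[Z|\Theta]$ does not see $X$, so it is not told which directions are large. It recovers $Z$ along them nevertheless.

**Lemma 3.3** (Descriptions Cannot Be Too Short). *Consider a log-concave pair with $M=I_n$, and let $K:=e^{c_0+7}$. For $\lambda\ge4K^2$, let $P_\lambda$ be the spectral projection of $\Sigma(X)$ for the interval $[\lambda,2\lambda)$. Every random vector $\Theta$ jointly distributed with $(X,Z)$ satisfies*
$$\mathbb E\operatorname{Tr}(\Sigma(X)P_\lambda)\le2K\sqrt\lambda\;I(Z;\Theta)+2K^2\,\mathbb E\big|P_\lambda(Z-\mathbb E[Z|\Theta])\big|^2 .$$

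Together, the lemmas show that eigenvalues with $1/t\ll\lambda\ll1/\tau^2$ carry little of the MSE. This range is so long that a sparse sequence of values of $\tau$ covers all large eigenvalues, and the errors are summable.

**Theorem 3.4** (Uniform Integrability of the Spectrum). *For every log-concave pair with $M=I_n$ and every $\lambda\ge2$,*
$$\mathbb E\operatorname{Tr}\big[\Sigma(X)\,\mathbf 1_{[\lambda,\infty)}(\Sigma(X))\big]\le\frac{Cn}{(\log\lambda)^{1/4}} .$$

Thus at least half of the MSE comes from eigenvalues below a universal threshold. The same holds for every projection of the label, and Theorem 2.2 follows by repeatedly halving the label dimension.

## 4 Generalization Performance Bound

For a matrix $A$ with $|\det A|=1$, define the optimal generalization loss in the label coordinates $AY$, and the multi-output Fano bound, by
$$\mathcal R_A:=\inf_{\hat Y}\mathbb E|A(Y-\hat Y(X))|^2,\qquad b:=\frac n{2\pi e}\exp\Big(\frac2n\big(h(Y)-I(X;Y)\big)\Big).$$

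**Corollary 2** (Tightness of Fano's Bound). *For every log-concave pair,*
$$b\ \le\ \min_{|\det A|=1}\mathcal R_A\ \le\ e^{2C_*}\,b .$$
*If $M$ is a multiple of the identity, the minimum is attained at $A=I_n$.*

The left inequality is classical, and the right one is new. Some choice of coordinates is necessary: stretching one label coordinate and shrinking another preserves $b$ but can make the loss arbitrarily large.

This corollary also corrects Corollary 1 of [1]. For the Gaussian model $X=\rho Y+\sqrt{1-\rho^2}\,G$, that statement gives the lower bound $(2\pi e)^{(n-2)/2}(1-\rho^2)^{n/2}$, which grows exponentially in $n$ when $\rho^2<1-\frac1{2\pi e}$. However, the predictor $\rho X$ has loss $n(1-\rho^2)$, which equals $b$. The discrepancy comes from using a scalar inequality for a vector label. With the exponent $2/n$, the threshold in $\rho$ disappears.

### 4.1 Two Multiple-Output Regression Data Models

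**Conditioning changes the best constant.** Let $Y$ and $E$ be independent vectors of i.i.d. unit exponential variables, and let $X=Y+E$. This is a log-concave pair. Given $X$, the $Y_i$ are independent and uniform on $[0,X_i]$, and each $X_i$ has density $xe^{-x}$. Therefore
$$M=\tfrac1{12}\mathbb E[X_1^2]\,I_n=\tfrac12I_n,\qquad h(Y|X)=n\,\mathbb E\log X_1=n(1-\gamma),$$
where $\gamma$ is Euler's constant. It follows that
$$\Delta(Y|X)=n\big(\gamma+\tfrac12\log(\pi/e)\big)>0.649\,n .$$
So the order $n$ in Theorem 2.2 is optimal. Moreover, the sharp unconditional constant $\frac12\log(2\pi/e)<0.419$ of [6, 7] fails under conditioning, in every label dimension.

**Joint log-concavity is needed.** Let $X\sim\mathcal N(0,I_n)$ and $Y|X\sim\mathcal N(0,XX^T+\delta I_n)$, with $n\ge2$ and $0<\delta\le1$. The input and all conditional distributions are Gaussian, and $M=(1+\delta)I_n$. Every unit vector $u$ has
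$$\Delta(\langle u,Y\rangle\,|X)\le\tfrac12\log2-\mathbb E\log|X_1|<1.$$
Nevertheless,
$$\Delta(Y|X)\ge\tfrac{n-1}2\log\tfrac1\delta-\tfrac12\log(n+1)\to\infty\qquad(\delta\to0).$$
Hence Theorem 2.2 cannot be obtained by combining slicing for each conditional distribution with bounds for scalar labels.

## 5 Conclusions

For jointly log-concave data, the optimal MSE matrix determines the conditional entropy up to a constant per output. At the population level, this limits both the gain from the mutual information loss and any sharpening of Fano's bound. We have not determined the best value of $C_*$. We also leave open whether Theorem 3.4 can be strengthened to $\mathbb E\operatorname{Tr}\Sigma(X)^2\le Cn$.

## A Missing Proofs

Write $p(x,y)$ for the joint density, and $p_x$ for the density of $Y$ given $X=x$. Conditional statements refer to points with $p_X(x)>0$. Besides Theorem 2.1, we use three standard facts.

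**(F1) Prékopa–Leindler [12].** If $u,v,w\ge0$ satisfy $w(\frac{x_0+x_1}2)\ge\sqrt{u(x_0)v(x_1)}$ for all $x_0,x_1$, then $(\int w)^2\ge\int u\int v$. Marginals of log-concave functions are log-concave.

**(F2) Gibbs' inequality.** For probability measures $\nu,\mu$,
$$\int\varphi\,d\nu\le D(\nu\|\mu)+\log\int e^\varphi d\mu.$$
Likewise, $h(V)\le\mathbb EN(V)+\log\int e^{-N}$.

**(F3) I-MMSE [13].** If $\mathbb E|V|^2<\infty$, then
$$I(V;\sqrt s\,V+G)=\tfrac12\int_0^s\mathbb E\big|V-\mathbb E[V|\sqrt r\,V+G]\big|^2dr,$$
and the integrand is nonincreasing in $r$.

### A.1 Proof of Lemma 3.1

Let $r_x(z):=\int p_x(y)p_x(y+z)\,dy$ be the density of $Z$ given $X=x$. It is even and log-concave, so it is maximal at $0$. We first show that
$$\mathbb E[r_X(0)]\cdot\mathbb E[1/r_X(0)]\le4^k. \tag{3}$$

Put $u(x):=\sup_yp(x,y)$ and $v(x):=\big(\int\sqrt{p(x,y)}\,dy\big)^2$. By log-concavity,
$$\sqrt{u(x_0)v(x_1)}\le\sup_{y_0}\int p\Big(\frac{x_0+x_1}2,\frac{y_0+y}2\Big)dy=2^kp_X\Big(\frac{x_0+x_1}2\Big).$$
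Hence $\int u\int v\le4^k$ by (F1). Now $r_x(0)=\int p_x^2\le\sup p_x$, and Hölder's inequality gives $1/r_x(0)\le(\int\sqrt{p_x})^2$. So the two expectations in (3) are at most $\int u$ and $\int v$, which proves (3).

A log-concave $\varphi$ with $\varphi(0)=1$ satisfies $\sqrt{\varphi(z)}\le\varphi(z/2)$, and therefore
$$\int\sqrt\varphi\le2^k\int\varphi. \tag{4}$$

Define
$$g(z):=\mathbb E\sqrt{r_X(z)}=\int\Big(\int p(x,y)p(x,y+z)\,dy\Big)^{1/2}dx .$$
This function is even and has positive integral. It is log-concave by two applications of (F1). Applying (4) to $r_x/r_x(0)$ gives $\int\sqrt{r_x}\le2^kr_x(0)^{-1/2}$. With (3) and Jensen's inequality, this yields
$$g(0)\int g\le4^k. \tag{5}$$

Set $N:=-\frac14\log(g/g(0))$. Jensen's inequality gives $\log r_x(0)\ge-h(p_x)$, and then $g(0)\ge e^{-h(Y|X)/2}$. Using (4) twice and then (5),
$$\int e^{-N}\le4^k\frac{\int g}{g(0)}\le\frac{16^k}{g(0)^2}\le16^ke^{h(Y|X)}.$$

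Next, $g(Z)>0$ almost surely. By Cauchy–Schwarz, (4) and (5),
$$\big(\mathbb Ee^{N(Z)}\big)^2\le\mathbb E\sqrt{r_X(Z)}\cdot\mathbb E\frac{e^{2N(Z)}}{\sqrt{r_X(Z)}}\le g(0)\int_{\{g>0\}}e^{2N}g=g(0)^2\int e^{-2N}\le8^k .$$

Finally, suppose that $Y=Y_0+G$. Then $r_x$ is the convolution of an even measure $\pi_x$ with $\mathcal N(0,2I_k)$, so
$$r_x(z)=(4\pi)^{-k/2}e^{-|z|^2/4}\int\cosh\big(\tfrac12\langle z,w\rangle\big)e^{-|w|^2/4}d\pi_x(w)\ge e^{-|z|^2/4}r_x(0).$$
Thus $g(z)\ge e^{-|z|^2/8}g(0)$, that is, $N(z)\le|z|^2/32$. ∎

### A.2 Proof of Lemma 3.2

We construct $\Theta$ and a concave function $\mathcal A$ on $(0,\infty)$. Comparing three values of $\mathcal A$ will bound the information in $\Theta$.

**Step 1: a concave functional.** For $m\in\mathbb R^n$, let
$$k_x(m):=\inf_{\xi\in\mathbb R^n}\log\int p_x(y)\exp\Big(\langle\xi,y-m\rangle-\frac\tau2|y-m|^2\Big)dy\ \in[-\infty,0].$$
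This function has three properties.

(a) The map $(x,m)\mapsto\log p_X(x)+k_x(m)$ is concave. Indeed, by (F1) it is an infimum of concave functions.

(b) By (F2), every probability measure $\nu$ with mean $m$ and finite covariance satisfies
$$k_x(m)\ge-D(\nu\|p_x)-\tfrac\tau2\operatorname{Tr}\operatorname{cov}(\nu).$$

(c) If $k_x(m)>-\infty$, then some $\nu_m$ with mean $m$ attains equality in (b).

To see (c), suppose first that $m$ is not interior to the convex support of $p_x$. Then some $\xi$ has $\langle\xi,y-m\rangle<0$ for $p_x$-almost every $y$, and scaling $\xi$ gives $k_x(m)=-\infty$. If $m$ is interior, the function of $\xi$ is smooth and tends to infinity with $|\xi|$. At its minimizer, the normalized integrand has mean $m$ and gives equality in (b).

For $a>0$ and $\theta\in\mathbb R^n$, define
$$\Phi_a(x,\theta):=\frac12\sup_{m,m'}\Big\{\langle\theta,m-m'\rangle-\frac\tau{2a}|m-m'|^2+k_x(m)+k_x(m')\Big\},$$
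$$\Psi_a(\theta):=\log\int p_X(x)\,e^{\Phi_a(x,\theta)}dx .$$
Taking $\nu=p_x$ in (b), and using $k_x\le0$, gives
$$-\tfrac\tau2\operatorname{Tr}\Sigma(x)\le\Phi_a(x,\theta)\le\frac{a|\theta|^2}{4\tau}.$$
In particular, $-\tau n/2\le\Psi_a(\theta)\le a|\theta|^2/(4\tau)$.

The function $(w,a)\mapsto|w|^2/a$ is convex, and partial maximization preserves concavity. So by (a), $\log p_X(x)+\Phi_a(x,\theta)$ is concave in $(x,a)$. By (F1),
$$a\mapsto\Psi_a(\theta)\ \text{ is concave for every }\theta. \tag{6}$$

Applying (F2) to $\nu_m\otimes\nu_{m'}$ and $p_x\otimes p_x$, and using (c), gives
$$e^{2\Phi_1(x,\theta)}\le\mathbb E\big[e^{\langle\theta,Z\rangle-\tau|Z|^2/2}\,\big|\,X=x\big].$$
The right side integrates to $1$ against $\gamma_\tau:=\mathcal N(0,\tau I_n)$. By Jensen's inequality,
$$\int e^{2\Psi_1}\,d\gamma_\tau\le1. \tag{7}$$

**Step 2: the description.** Let $G,G'\sim\mathcal N(0,I_n)$ and $\zeta\sim\gamma_\tau$ be independent of each other and of $(X,Y,Y')$. Set
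$$B:=Y+G/\sqrt t,\qquad B':=Y'+G'/\sqrt t,$$
$$\bar m:=\mathbb E[Y|X,B],\qquad\bar m':=\mathbb E[Y'|X,B'],$$
$$W:=\bar m-\bar m',\qquad\Theta:=\zeta+\tfrac\tau4W .$$
Then $W=\mathbb E[Z|X,B,B',\zeta]$. So $W$ is centered, and $v:=\mathbb E|W|^2\le2n$. Write
$$J:=I(W;\Theta),\qquad\mathcal A(a):=\mathbb E\,\Psi_a(\Theta).$$
The function $\mathcal A$ is finite, and it is concave by (6). By data processing, $I(X;\Theta)\le J$ and $I(Z;\Theta)\le J$.

The law $P_\Theta$ of $\Theta$ satisfies
$$D(P_\Theta\|\gamma_\tau)+J=\mathbb E\,D(P_{\Theta|W}\|\gamma_\tau)=\frac{\tau v}{32}.$$
Hence (7) and (F2) give
$$\mathcal A(1)\le\frac{\tau v}{64}-\frac J2. \tag{8}$$

**Step 3: test points for the supremum.** Let $U:=\tau Y+\zeta$ and $\psi(x,b,u):=\mathbb E[Y|X=x,B=b,U=u]$. Define
$$m:=\psi(X,B,\tau Y+\zeta),\quad m^-:=\psi(X,B,\tau Y-\zeta),\quad m':=\psi(X,B',\tau Y'-\zeta).$$
The tuples $(X,\bar m,m,\zeta)$, $(X,\bar m,m^-,-\zeta)$ and $(X,\bar m',m',-\zeta)$ have the same law.

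The pair $(B,U)$ is equivalent to a single Gaussian observation of $Y$ with precision $t+\tau$. So by (2),
$$\mathbb E|m-\bar m|^2=\operatorname{mmse}(t)-\operatorname{mmse}(t+\tau)\le\epsilon^2n. \tag{9}$$

From $\mathbb E\langle U,Y-m\rangle=0$ and $\mathbb E\langle\zeta,Y\rangle=0$ we obtain
$$\mathbb E\langle\zeta,m\rangle=\tau\operatorname{mmse}(t+\tau).$$
Apply (b) to the posterior law of $Y$ given $(X,B,U)$. By (F3), its expected divergence from $p_x$ at $x=X$ is
$$I(Y;B,U|X)\le\tfrac12tn+\tfrac\tau2\operatorname{mmse}(t).$$
Consequently,
$$\mathbb E\big[\langle\zeta,m\rangle+k_X(m)\big]\ge-\tfrac12tn-\tfrac\tau2\big(\operatorname{mmse}(t)-\operatorname{mmse}(t+\tau)\big)\ge-\epsilon^2\tau n. \tag{10}$$
Both (9) and (10) hold equally for the other two tuples.

**Step 4: two lower bounds.** Let $\widetilde W$ be a copy of $W$ independent of everything above. Then $\widetilde\Theta:=\zeta+\frac\tau4\widetilde W$ has the law of $\Theta$ and is independent of $X$. By Jensen's inequality, $\mathcal A(\epsilon)\ge\mathbb E\,\Phi_\epsilon(X,\widetilde\Theta)$.

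Test this supremum with $(m,m^-)$. The term containing $\widetilde W$ has mean zero, and $\mathbb E|m-m^-|^2\le4\epsilon^2n$ by (9). With (10),
$$\mathcal A(\epsilon)\ge-\epsilon^2\tau n-\frac\tau{4\epsilon}\cdot4\epsilon^2n\ge-2\epsilon\tau n. \tag{11}$$

Now let $a\ge1$. Applying (F2) to the law of $X$ given $\Theta$ yields
$$\mathcal A(a)\ge\mathbb E\,\Phi_a(X,\Theta)-I(X;\Theta).$$
Test this supremum with $(m,m')$. Conditional independence given $X$ implies $\mathbb E[m-m'|X,B,B']=W$. Therefore $\mathbb E\langle W,m-m'\rangle=v$, and (9) gives $\mathbb E|m-m'|^2\le v+4\epsilon^2n$. With (10),
$$\mathcal A(a)\ge\frac{\tau v}8-\frac{\tau v}{4a}-2\epsilon\tau n-J. \tag{12}$$

**Step 5: comparison.** Take $a=4-3\epsilon\ge1$, so that $1=\frac34\epsilon+\frac14a$. Concavity gives $\mathcal A(1)\ge\frac34\mathcal A(\epsilon)+\frac14\mathcal A(a)$. Inserting (8), (11) and (12),
$$\frac{\tau v}{64}-\frac J2\ \ge\ \frac{\tau v}{32}-\frac{\tau v}{16a}-\frac J4-2\epsilon\tau n .$$
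Since $v\le2n$ and $\frac1a-\frac14\le\frac{3\epsilon}4$, this rearranges to
$$J\le\frac{\tau v}4\Big(\frac1a-\frac14\Big)+8\epsilon\tau n\le9\epsilon\tau n .$$
In particular, $I(Z;\Theta)\le9\epsilon\tau n$.

The vector $\Theta$ is a Gaussian observation of $W$ with precision $\tau/16$. By (F3),
$$\mathbb E|W-\mathbb E[W|\Theta]|^2\le32J/\tau\le288\,\epsilon n.$$
Because $W=\mathbb E[Z|X,B,B',\zeta]$, we have $\mathbb E[Z|\Theta]=\mathbb E[W|\Theta]$ and
$$\mathbb E|P(Z-\mathbb E[Z|\Theta])|^2=\mathbb E|P(Z-W)|^2+\mathbb E|P(W-\mathbb E[W|\Theta])|^2 .$$
Finally, comparing the optimal estimator $P\bar m$ of $PY$ with the estimator $PB$,
$$\mathbb E|P(Z-W)|^2=2\,\mathbb E|P(Y-\bar m)|^2\le2\,\mathbb E|P(Y-B)|^2=\frac2t\,\mathbb E\operatorname{Tr}P .\qquad∎$$

### A.3 Proof of Lemma 3.3

We may assume $I(Z;\Theta)<\infty$. Fix regular conditional laws $P_{Z|\Theta}$, and put
$$\hat Z:=\mathbb E[Z|\Theta],\qquad D_\Theta:=D(P_{Z|\Theta}\|P_Z).$$
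Then $\mathbb ED_\Theta=I(Z;\Theta)$.

Let $F\subset\mathbb R^n$ be a deterministic subspace of dimension $k\ge1$, with orthogonal projection $\Pi_F$. Let $G_F$ be an independent standard Gaussian vector in $F$. Then $(X,\Pi_FY+G_F)$ is a log-concave pair. By (1), its conditional entropy is at most $\frac k2\log(4\pi e)$. Lemma 3.1 gives a convex $N_F$ on $F$ with
$$\mathbb E\,e^{N_F(\Pi_FZ)}\le3^k,\qquad\log\int_Fe^{-N_F}\le5k,\qquad N_F(z)\le|z|^2/32 .$$
In the first bound we removed the Gaussian term by Jensen's inequality.

By Jensen's inequality and (F2),
$$N_F(\Pi_F\hat Z)\le\mathbb E[N_F(\Pi_FZ)|\Theta]\le D_\Theta+2k. \tag{13}$$
This is a deterministic statement about each conditional law with a finite mean. Hence, almost surely, (13) holds *simultaneously for all $F$*.

Let $\delta:=K/\sqrt\lambda\le\frac12$, and write
$$\delta Z=\delta\hat Z+(1-\delta)\cdot\tfrac\delta{1-\delta}(Z-\hat Z).$$
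Convexity, (13) and the quadratic bound on $N_F$ give, again for all $F$,
$$N_F(\delta\,\Pi_FZ)\le\delta D_\Theta+k+\delta^2|\Pi_F(Z-\hat Z)|^2. \tag{14}$$

Now condition on $X=x$. Take $F$ to be the range of $P_\lambda$, and suppose that its dimension $k=k(x)$ is positive. Conditionally, $\delta\Pi_FZ$ is log-concave on $F$, and all eigenvalues of its covariance are at least $2\delta^2\lambda\ge K^2$. By Theorem 2.1, its entropy is at least $k\log K-c_0k=7k$.

By (F2) and (14), the same entropy is at most
$$6k+\delta\,\mathbb E[D_\Theta|X=x]+\delta^2\,\mathbb E\big[|P_\lambda(Z-\hat Z)|^2\,\big|\,X=x\big].$$
Therefore
$$k(x)\le\delta\,\mathbb E[D_\Theta|X=x]+\delta^2\,\mathbb E\big[|P_\lambda(Z-\hat Z)|^2\,\big|\,X=x\big],$$
which also holds when $k(x)=0$. This inequality no longer involves $N_F$, so no measurable choice of $N_F$ is needed. Multiply it by $2\lambda$, use $\operatorname{Tr}(\Sigma(x)P_\lambda)\le2\lambda k(x)$, and average over $x$. ∎

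### A.4 Proof of Theorem 3.4

Let $L$ be a real number larger than a suitable universal constant $L_0$. Put
$$q:=\lfloor\sqrt L\rfloor,\qquad\epsilon:=q^{-1/2},\qquad t_j:=2^{-7L/8}(q+1)^j\quad(0\le j\le q).$$
We choose $L_0$ so that $2^L\ge4K^2$ and $(q+1)^q\le2^{L/16}$.

The function $\operatorname{mmse}$ is nonincreasing with values in $[0,n]$. So some $j<q$ has
$$\operatorname{mmse}(t_j)-\operatorname{mmse}(t_{j+1})\le n/q.$$
Thus $t:=t_j$ and $\tau:=qt_j$ satisfy $t=\epsilon^2\tau$ and (2), and also
$$t\ge2^{-7L/8},\qquad\tau\le2^{-13L/16}.$$

Take $\Theta$ from Lemma 3.2. Apply Lemma 3.3 with $\lambda=2^{L+i}$, for all integers $0\le i<L/2$. The intervals $[\lambda,2\lambda)$ are disjoint and cover $[2^L,2^{3L/2})$, and $\sum\sqrt\lambda\le4\cdot2^{3L/4}$. The sum $P$ of the projections $P_\lambda$ is an orthogonal projection with $\mathbb E\operatorname{Tr}P\le2^{-L}n$. Summing over $i$,
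$$\begin{aligned}\mathbb E\operatorname{Tr}\big[\Sigma\,\mathbf 1_{[2^L,2^{3L/2})}(\Sigma)\big]&\le8K\,2^{3L/4}\cdot9\epsilon\tau n+2K^2\Big(288\,\epsilon n+\frac{2^{1-L}n}t\Big)\\&\le Cn\big(2^{-L/16}+L^{-1/4}+2^{-L/8}\big)\le CnL^{-1/4}.\end{aligned}$$

Apply this with $L=(3/2)^r\log_2\lambda$ for $r=0,1,2,\dots$ and sum the geometric series. This proves the theorem for $\lambda>2^{L_0}$. For $2\le\lambda\le2^{L_0}$, it follows from $\mathbb E\operatorname{Tr}\Sigma=n$ after enlarging $C$. ∎

### A.5 Proof of Theorem 2.2

We may assume $M=I_n$, and we must show that $h(Y|X)\ge-Cn$.

For a subspace $F$, write $T_F$ for the compression of a matrix $T$ to $F$. The pair $(X,\Pi_FY)$ is log-concave, and its conditional covariance $\Sigma_F$ has mean equal to the identity on $F$. By Theorem 3.4, there is a universal $\lambda_*$ such that the eigenvalues of $\Sigma_F$ satisfy
$$\mathbb E\sum_i\min\{\lambda_i(\Sigma_F),\lambda_*\}\ge\tfrac12\dim F\qquad\text{for every }F. \tag{15}$$

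**Step 1: a deterministic comparison matrix.** Take $N$ from Lemma 3.1 for the pair $(X,Y)$, and let $\mathcal V:=\int e^{-N}$. Let $\xi$ be an independent vector with density $e^{-N}/\mathcal V$ and covariance $S$.

By (4), $\mathbb Ee^{N(\xi)/2}\le2^n$, so $\mathbb EN(\xi)\le2n$. Lemma 3.1 also gives $\mathbb EN(Z)\le2n$. Given $X$, the vector $(Z+\xi)/2$ is log-concave with covariance $(2\Sigma+S)/4$. Theorem 2.1, (F2) and the convexity of $N$ therefore give
$$\tfrac12\mathbb E\log\det(S+\Sigma)\le h\Big(\frac{Z+\xi}2\,\Big|\,X\Big)+Cn\le\log\mathcal V+Cn. \tag{16}$$

We bound $\mathcal V$ in two ways. First, $\mathcal V\le16^ne^{h(Y|X)}$, so (16) yields
$$h(Y|X)\ge\tfrac12\log\det S-Cn. \tag{17}$$
Second, $\log\mathcal V\le h(\xi)\le\frac12\log\det(2\pi eS)$, so (16) yields
$$\mathbb E\log\det(I_n+S^{-1/2}\Sigma S^{-1/2})\le Cn.$$
By eigenvalue interlacing, every subspace $F$ spanned by eigenvectors of $S$ then satisfies
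$$\mathbb E\log\det\big(I_F+S_F^{-1/2}\Sigma_FS_F^{-1/2}\big)\le Cn. \tag{18}$$

**Step 2: the median eigenvalue of $S$.** Let $s_1\le\dots\le s_n$ be the eigenvalues of $S$. Let $F_j$ be the span of the first $j$ vectors of a corresponding orthonormal eigenbasis.

Take $F=F_{\lceil n/2\rceil}$ and $\sigma:=s_{\lceil n/2\rceil}$. Since $S_F\preceq\sigma I_F$, the determinant in (18) equals
$$\det\big(I_F+\Sigma_F^{1/2}S_F^{-1}\Sigma_F^{1/2}\big)\ge\det(I_F+\Sigma_F/\sigma).$$
By concavity and monotonicity of the logarithm,
$$\log(1+\lambda/\sigma)\ge\frac{\min\{\lambda,\lambda_*\}}{\lambda_*}\log(1+\lambda_*/\sigma)\qquad(\lambda\ge0).$$
Combining this with (15) and (18),
$$\frac n{4\lambda_*}\log(1+\lambda_*/\sigma)\le Cn.$$
Hence $\sigma\ge c$. In particular, $s_j\ge c$ for all $j>\lfloor n/2\rfloor$.

**Step 3: halving the dimension.** Now take $F=F_{\lfloor n/2\rfloor}$. If $F=\{0\}$, entropies and log-determinants on $F$ are read as $0$. The Gaussian maximum entropy bound and (18) give
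$$h(\Pi_FY|X)\le\tfrac12\mathbb E\log\det(2\pi e\,\Sigma_F)\le\tfrac12\log\det S_F+Cn .$$
By Step 2, $\log\det S\ge\log\det S_F-Cn$. With (17), we conclude that
$$h(Y|X)\ge h(\Pi_FY|X)-C_1n$$
for a universal $C_1$.

The pair $(X,\Pi_FY)$ is again log-concave and normalized, and its label dimension is $\lfloor n/2\rfloor$. Iterating until the dimension is zero,
$$h(Y|X)\ge-C_1\Big(n+\frac n2+\frac n4+\cdots\Big)=-2C_1n .\qquad∎$$

### A.6 Proofs of the Corollaries

Let $\Delta(Y):=\frac12\log\det(2\pi e\operatorname{cov}(Y))-h(Y)$. By (1) and Theorem 2.2, both $\Delta(Y|X)$ and $\Delta(Y)$ lie in $[0,C_*n]$. For the latter, apply them with an input independent of $Y$.

*Corollary 1.* By (F2),
$$\mathcal L(q_{Y|X},q_Y)\ge h(Y|X)+\lambda_{ent}h(Y)=\mathcal L_{\rm MSE}-\Delta(Y|X)-\lambda_{ent}\Delta(Y).$$
The second claim follows from
$$I(X;Y)-\tfrac12\log\frac{\det\operatorname{cov}(Y)}{\det M}=\Delta(Y|X)-\Delta(Y).\qquad∎$$

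*Corollary 2.* The conditional mean is optimal for every $A$, so $\mathcal R_A=\operatorname{Tr}(AMA^T)$. By the arithmetic–geometric mean inequality, the minimum over $|\det A|=1$ is attained at a multiple of $M^{-1/2}$, and it equals
$$n(\det M)^{1/n}=b\,e^{2\Delta(Y|X)/n}.$$
This lies between $b$ and $e^{2C_*}b$. ∎
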